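# A short proof of the first order error estimate for the tree structure algorithm with semiconcave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree structure algorithm approximates the value function of a finite horizon control problem by minimizing a discrete cost over the trajectories of the explicit Euler scheme. Saluzzi, Alla and Falcone proved that the error is of first order in the time step for bounded Lipschitz data, provided that the costs are semiconcave and the vector field has bounded second derivatives. We give a short proof of their theorem. A measurable control is sampled at one random time in each step, and the usual convergence proof for Euler's method is carried out with $|\mathbb E e|+\mathbb E|e|^2$ in place of the norm of the error $e$. The only tools are Jensen's inequality and Grönwall's lemma. No convexity is assumed, and the constant does not depend on the dimension.

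**Résumé.** Saluzzi, Alla et Falcone ont montré que l'algorithme arborescent fondé sur le schéma d'Euler est d'ordre un pour des données bornées et lipschitziennes, des coûts semi-concaves et un champ de vecteurs à dérivées secondes bornées. Nous en donnons une preuve courte, qui consiste à évaluer le contrôle en un instant aléatoire de chaque pas de temps. Elle n'utilise que l'inégalité de Jensen et le lemme de Grönwall, et fournit une constante indépendante de la dimension.

## 1. Introduction

Bellman's Dynamic Programming (DP) principle reduces an optimal control problem to the computation of its value function $v$, which solves a Hamilton–Jacobi–Bellman (HJB) equation in the viscosity sense [3]. This equation can be solved on a grid only in low dimension. The tree structure algorithm (TSA) of Alla, Falcone and Saluzzi [1] applies the DP recursion instead to the points that the Euler scheme can reach from the initial state. Before the control set is discretized and the tree is pruned, its error is the difference between $v$ and the time-discrete value function $V$.

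The bound $v\le V+C\Delta t$ is the classical estimate for Euler's method. The difficulty is the opposite bound. A nearly optimal control may oscillate within a time step, and without convexity there may be no constant control with the same mean velocity.

One line of work uses viscosity solutions. For infinite horizon problems, Capuzzo Dolcetta and Ishii [4] obtained order $1/2$ in the Lipschitz case and order $1$ under semiconcavity. For finite horizon problems, order $1/2$ is due to Falcone and Giorgi [7], and order $1$ under semiconcavity is the main theorem of Saluzzi, Alla and Falcone [13]. Their proof bounds second differences of Euler trajectories with respect to the initial point and time, and deduces that $V$ is semiconcave in space and time. It then compares $V$ with $v$ by doubling the variables, in three cases, with the help of results from [4] and [7]. Recent direct comparisons of the cost functionals, made for fully discrete schemes, require the sets $(f,L)(x,U,s)$ to be convex [5], or leave a term that measures the oscillation of the control [2].

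A second line of work concerns differential inclusions. Dontchev and Farkhi [6] proved order $1$ for the Euler scheme in the convex case. In the nonconvex case Grammel [8] proved order $1/2$, and Sandberg [14, 15] proved order $1$. Sandberg first applies [6] to the convexified inclusion, and then removes the convexification through inclusions between $d$-fold iterates of set-valued Euler maps, where $d$ is the dimension. If time and accumulated cost are added to the state, his theorem gives first order for value functions whose data are only Lipschitz in space and time. This is more general in that no second order assumption is needed. However, the constant is quadratic in $d$, and some growth with $d$ is unavoidable in that generality.

Our contribution is a proof of the theorem of [13] that needs a single Euler error recursion. Given a measurable control $u$, we use on each time step the constant value $u(\sigma)$, where $\sigma$ is drawn uniformly from that step. The error $e$ in the state may be as large as $\sqrt{\Delta t}$. But the mean increase of a Lipschitz semiconcave cost is controlled by $|\mathbb Ee|+\mathbb E|e|^2$, and this quantity satisfies the same recursion as the error of the ordinary Euler method. For a piecewise constant control nothing is random, so the same recursion also gives the other bound. The proof does not use the HJB equation, any regularity of $v$ or $V$, or a convexified problem.

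The probabilistic ingredients have earlier sources. Random evaluation times were used for differential equations with measurable coefficients by Stengle [16] and by Jentzen and Neuenkirch [9]. Randomized controls are a standard way of realizing relaxed controls [12], and the gap between strong order $1/2$ and weak order $1$ is familiar from stochastic differential equations [11]. Jia, Ouyang and Zhang [10] prove weak order $1$ for randomized policies sampled on a time grid, for diffusions with regular coefficients. We have not seen these ideas used to prove the estimates of [4, 13].

Section 2 describes the problem and the scheme. Section 3 contains the proof and its consequence for pruned trees. Section 4 tests the order and the hypotheses on exactly solvable problems, and Section 5 concludes.

## 2. Dynamic Programming on a Tree Structure

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $T>0$ and $\lambda\ge0$. For $(x,t)\in\mathbb R^d\times[0,T]$, let $\mathcal U$ be the set of measurable maps $u:[t,T]\to U$, and let $y_u$ solve

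$$
\dot y(s)=f(y(s),u(s),s),\qquad y(t)=x .
$$

The running cost is $L$ and the final cost is $g$. For a fixed initial time $t$ we abbreviate

$$
L_\lambda(\cdot,\cdot,s)=e^{-\lambda(s-t)}L(\cdot,\cdot,s),\qquad g_\lambda=e^{-\lambda(T-t)}g .
$$

The cost functional and the value function are

$$
J(u)=\int_t^T L_\lambda(y_u(s),u(s),s)\,ds+g_\lambda(y_u(T)),\qquad v(x,t)=\inf_{u\in\mathcal U}J(u).
$$

The following assumptions involve one constant $K$ and are uniform in $x,z\in\mathbb R^d$, $a\in U$ and $s\in[0,T]$. All norms are Euclidean.

**(A1)** The functions $f$, $L$, $g$ are continuous, bounded in norm by $K$, and $K$-Lipschitz in the state. The function $f$ is also $K$-Lipschitz in time.

**(A2)** The second differences in the state satisfy

$$
\begin{aligned}
|f(x+z,a,s)-2f(x,a,s)+f(x-z,a,s)|&\le K|z|^2,\\
L(x+z,a,s)-2L(x,a,s)+L(x-z,a,s)&\le K|z|^2,\\
g(x+z)-2g(x)+g(x-z)&\le K|z|^2 .
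\end{aligned}
$$

**(A3)** Either (a) $L$ is $K$-Lipschitz in time, or (b) $L$ is semiconcave in time:

$$
L(x,a,s+\tau)-2L(x,a,s)+L(x,a,s-\tau)\le K\tau^2\qquad\text{whenever } s\pm\tau\in[0,T].
$$

The theorem of [13] assumes (A1) together with second difference bounds that are joint in space and time. These imply (A2) and (A3b). Its proof also uses (A3a). We show that either alternative suffices.

### 2.1. The time-discrete problem

Let $\Delta t=T/N$ and $t_k=k\Delta t$. For $t\in[t_n,t_{n+1})$, set $s_n=t$ and $s_k=t_k$ for $n<k\le N$. The time steps are the intervals $I_k=[s_k,s_{k+1})$, $n\le k<N$, of length $h_k\le\Delta t$.

Let $\mathcal U^\Delta\subset\mathcal U$ consist of the controls that take a constant value $u^k$ on each $I_k$. For such a control, the Euler trajectory and the discrete cost are

$$
Y^n=x,\qquad Y^{k+1}=Y^k+h_kf(Y^k,u^k,s_k), \tag{2.1}
$$

$$
J^{\Delta t}(u)=\sum_{k=n}^{N-1}h_kL_\lambda(Y^k,u^k,s_k)+g_\lambda(Y^N). \tag{2.2}
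$$

As in [13], the discrete value function is

$$
V(x,t)=\inf_{u\in\mathcal U^\Delta}J^{\Delta t}(u),\qquad V(x,T)=g(x).
$$

When $U$ is finite, the trajectories (2.1) form a tree with root $x$. The TSA computes $V$ on this tree, from the leaves to the root, by the recursion

$$
V(x,t)=\min_{a\in U}\left\{h_nL(x,a,t)+e^{-\lambda h_n}V\big(x+h_nf(x,a,t),t_{n+1}\big)\right\}.
$$

## 3. Error estimate for the TSA by random sampling

We prove that (A1)–(A3) imply

$$
\sup_{(x,t)\in\mathbb R^d\times[0,T]}|v(x,t)-V(x,t)|\le C\Delta t. \tag{3.1}
$$

Throughout, $C$ denotes a constant that depends only on $K$, $T$ and $\lambda$, and may change from line to line. Since $v=V$ at time $T$, we fix $(x,t)$ with $t<T$.

For a bounded random vector $e$ in $\mathbb R^d$, define

$$
D(e)=|\mathbb Ee|+\mathbb E|e|^2 .
$$

**Lemma 3.1.** *Let $\phi:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz, with $\phi(y+z)-2\phi(y)+\phi(y-z)\le K|z|^2$ for all $y,z$. Then, for every $y\in\mathbb R^d$ and every bounded random vector $e$,*

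$$
\mathbb E\,\phi(y+e)-\phi(y)\le K\,D(e).
$$

*Proof.* The function $z\mapsto\phi(y+z)-K|z|^2$ is continuous and midpoint concave, hence concave. By Jensen's inequality,

$$
\mathbb E\,\phi(y+e)-K\,\mathbb E|e|^2\le\phi(y+\mathbb Ee)\le\phi(y)+K|\mathbb Ee|.\qquad\Box
$$

Under (A1) and (A2), the lemma applies to $L_\lambda(\cdot,a,s)$, to $g_\lambda$, and to $\xi\cdot f(\cdot,a,s)$ for every unit vector $\xi$. Taking the supremum over $\xi$ gives

$$
|\mathbb Ef(y+e,a,s)-f(y,a,s)|\le K\,D(e). \tag{3.2}
$$

If $e$ is deterministic, (3.2) follows from (A1) alone.

Now let $u\in\mathcal U$. Choose independent random times $\sigma_k$, uniformly distributed on $I_k$. Let $u_\sigma\in\mathcal U^\Delta$ be the control equal to $u(\sigma_k)$ on $I_k$, and let $Y^k$ be its Euler trajectory. Put

$$
y_k=y_u(s_k),\qquad e_k=Y^k-y_k .
$$

If $u\in\mathcal U^\Delta$, then $u_\sigma=u$ and the errors $e_k$ are deterministic.

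**Proposition 3.1.** *Assume (A1), and assume that (A2) holds or that $u\in\mathcal U^\Delta$. Then $D(e_k)\le C\Delta t$ for $n\le k\le N$.*

*Proof.* We have $e_n=0$, and the increments

$$
\delta_k=e_{k+1}-e_k=h_kf(y_k+e_k,u(\sigma_k),s_k)-\int_{I_k}f(y_u(s),u(s),s)\,ds
$$

satisfy $|\delta_k|\le2Kh_k$. In particular $|e_k|\le2KT$. The error $e_k$ depends only on $\sigma_n,\dots,\sigma_{k-1}$, so it is independent of $\sigma_k$. Averaging over $\sigma_k$ gives

$$
\mathbb E[\delta_k\mid e_k]=\int_{I_k}\big[f(y_k+e_k,u(s),s_k)-f(y_k,u(s),s_k)\big]\,ds+r_k, \tag{3.3}
$$

where

$$
r_k=\int_{I_k}\big[f(y_k,u(s),s_k)-f(y_u(s),u(s),s)\big]\,ds,\qquad |r_k|\le K(K+1)\Delta t^2 .
$$

We use (3.3) twice. Taking expectations and applying (3.2), we get

$$
|\mathbb E\delta_k|\le K\Delta t\,D(e_k)+C\Delta t^2 .
$$

Taking first the scalar product with $e_k$, and using the Lipschitz bound on $f$, we get

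$$
\mathbb E[e_k\cdot\delta_k]\le K\Delta t\,\mathbb E|e_k|^2+C\Delta t^2 .
$$

Therefore

$$
\begin{aligned}
D(e_{k+1})&\le D(e_k)+|\mathbb E\delta_k|+2\,\mathbb E[e_k\cdot\delta_k]+\mathbb E|\delta_k|^2\\
&\le(1+3K\Delta t)\,D(e_k)+C\Delta t^2 .
\end{aligned}
$$

There are at most $T/\Delta t$ steps, so $D(e_k)\le CTe^{3KT}\Delta t$. $\Box$

We turn to the costs. Averaging the $k$-th term of (2.2) over $\sigma_k$ in the same way gives

$$
\mathbb E\,J^{\Delta t}(u_\sigma)=\sum_{k=n}^{N-1}\int_{I_k}\mathbb E\,L_\lambda(y_k+e_k,u(s),s_k)\,ds+\mathbb E\,g_\lambda(y_N+e_N). \tag{3.4}
$$

We compare this with the same expression without the errors,

$$
\widehat J(u)=\sum_{k=n}^{N-1}\int_{I_k}L_\lambda(y_k,u(s),s_k)\,ds+g_\lambda(y_N). \tag{3.5}
$$

**Lemma 3.2.** *Under (A1) and (A3), $\ |v(x,t)-\inf_{\mathcal U}\widehat J\,|\le C\Delta t$.*

*Proof.* Under (A3a), the function $L_\lambda$ is Lipschitz in state and time. On $I_k$ we have $|y_u(s)-y_k|\le K\Delta t$ and $|s-s_k|\le\Delta t$. Hence $|J(u)-\widehat J(u)|\le C\Delta t$ for every $u$. The alternative (A3b) is treated in Section 3.1. $\Box$

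The two sides of (3.1) now follow.

**Theorem 3.1.** *Under (A1) and (A3), $\ v-V\le C\Delta t$ on $\mathbb R^d\times[0,T]$.*

*Proof.* Let $u\in\mathcal U^\Delta$. The errors are deterministic, so $|e_k|\le D(e_k)\le C\Delta t$ by Proposition 3.1. By (3.4), (3.5) and the Lipschitz bounds, $\widehat J(u)\le J^{\Delta t}(u)+C\Delta t$. Take the infimum over $\mathcal U^\Delta\subset\mathcal U$ and apply Lemma 3.2. $\Box$

**Theorem 3.2.** *Under (A1)–(A3), $\ V-v\le C\Delta t$ on $\mathbb R^d\times[0,T]$. Hence (3.1) holds, with a constant that depends only on $K$, $T$ and $\lambda$.*

*Proof.* Let $u\in\mathcal U$. Every realization of $u_\sigma$ belongs to $\mathcal U^\Delta$. Applying Lemma 3.1 to each term of (3.4), and then Proposition 3.1, we obtain

$$
V(x,t)\le\mathbb E\,J^{\Delta t}(u_\sigma)\le\widehat J(u)+K(T+1)\max_kD(e_k)\le\widehat J(u)+C\Delta t .
$$

Take the infimum over $\mathcal U$ and apply Lemma 3.2. $\Box$

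### 3.1. Running costs that are only semiconcave in time

The proof is complete when $L$ is Lipschitz in time. A semiconcave function on $[0,T]$, such as $\sqrt s$, may fail to be Lipschitz at the endpoints. To cover this case too, we move all times slightly towards the middle of the interval.

*Proof of Lemma 3.2 under (A3b).* If $T-t\le2\Delta t$, then $|J-\widehat J|\le4K\Delta t$ and we are done. Otherwise, set

$$
\varepsilon=\frac{2\Delta t}{T-t}\in(0,1),\qquad\rho(s)=(1-\varepsilon)s+\varepsilon\,\frac{t+T}2 .
$$

Then $\rho$ maps $[t,T]$ into itself and $|\rho(s)-s|\le\Delta t$. We need two properties of this map.

First, let $r\in[t,T]$ and $|q-\rho(r)|\le\Delta t$. Then $q=(1-\varepsilon)r+\varepsilon r'$ for some $r'\in[t,T]$. The function $\psi(s)=L(y,a,s)-Ks^2$ is concave and $|\psi|\le C$, so $\psi(r)\le\psi(q)+C\varepsilon$. Since $|q-r|\le T\varepsilon$, it follows that

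$$
L_\lambda(y,a,r)\le L_\lambda(y,a,q)+C\varepsilon\qquad\text{for all }y,a. \tag{3.6}
$$

Second, for bounded measurable $\varphi$ and $r\in[t,T]$, the identity $(1-\varepsilon)\int_t^r\varphi\circ\rho=\int_{\rho(t)}^{\rho(r)}\varphi$ gives

$$
\Big|\int_t^r\varphi(\rho(s))\,ds-\int_t^r\varphi(s)\,ds\Big|\le4\Delta t\,\sup|\varphi| . \tag{3.7}
$$

Given $u\in\mathcal U$, let $w=u\circ\rho$. By (A1) and (3.7) with $\varphi(s)=f(y_u(s),u(s),s)$,

$$
|y_w(r)-y_u(r)|\le K\int_t^r|y_w(s)-y_u(s)|\,ds+C\Delta t .
$$

Thus $|y_w-y_u|\le C\Delta t$ by Grönwall's lemma. Write $\pi(s)=s_k$ for $s\in I_k$, and for a measurable map $\theta:[t,T)\to[t,T]$ put

$$
Q(\theta)=\int_t^TL_\lambda(y_w(s),w(s),\theta(s))\,ds+g_\lambda(y_w(T)).
$$

With $\simeq$ denoting equality up to $C\Delta t$, we have

$$
J(w)=Q(\mathrm{id}),\qquad\widehat J(w)\simeq Q(\pi),\qquad J(u)\simeq Q(\rho),\qquad\widehat J(u)\simeq Q(\pi\circ\rho).
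$$

These relations use the Lipschitz bounds in the state, and the last two also use (3.7).

Apply (3.6) with $(r,q)=(\pi(s),\rho(s))$ and with $(r,q)=(s,\pi(\rho(s)))$, and integrate in $s$. Since $\varepsilon(T-t)=2\Delta t$, this gives

$$
\widehat J(w)\le J(u)+C\Delta t,\qquad J(w)\le\widehat J(u)+C\Delta t .
$$

As $u$ is arbitrary, the infima of $J$ and $\widehat J$ differ by at most $C\Delta t$. $\Box$

### 3.2. Error estimate with discrete controls and pruning

The estimate passes to the implemented algorithm by the stability argument of [13], which we recall. Let $U^{\Delta u}\subset U$ be a finite set such that every point of $U$ is within distance $\Delta u$ of it. Pruning merges a new node with an existing node of the same level if their distance is at most $\varepsilon_{\mathcal T}$. Each sequence $(\bar u^k)$ in $U^{\Delta u}$ then determines a path with

$$
\eta^n=x,\qquad|\eta^{k+1}-\eta^k-h_kf(\eta^k,\bar u^k,s_k)|\le\varepsilon_{\mathcal T}.
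$$

Let $V^P(x,t)$ be the minimum of the cost (2.2) evaluated along these paths.

**Proposition 3.2.** *Assume (A1)–(A3), and let $f$ and $L$ be $K$-Lipschitz in the control. Then*

$$
|v(x,t)-V^P(x,t)|\le C\Big(\Delta t+\Delta u+\frac{\varepsilon_{\mathcal T}}{\Delta t}\Big).
$$

*Proof.* Let $u^k\in U$ and $\bar u^k\in U^{\Delta u}$ satisfy $|u^k-\bar u^k|\le\Delta u$ for all $k$. Then

$$
|\eta^{k+1}-Y^{k+1}|\le(1+K\Delta t)|\eta^k-Y^k|+K\Delta t\,\Delta u+\varepsilon_{\mathcal T}.
$$

So the two paths, and hence their costs, differ by at most $C(\Delta u+\varepsilon_{\mathcal T}/\Delta t)$. Every sequence of either kind has such a partner, so the same bound holds for $|V-V^P|$. Now apply (3.1). $\Box$

## 4. Exactly solvable tests

In both tests $T=1$, $\lambda=0$ and $(x,t)=(0,0)$.

### Test 1: The order and the regularity in time

Let $f=0$, $g=0$ and $L=\ell(s)$. Then $v=\int_0^1\ell$, and $V$ is the left Riemann sum of $\ell$. For $\ell(s)=\pm s$ all the assumptions hold and $v-V=\pm\Delta t/2$. The order is therefore optimal in both theorems.

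Continuity in time would not suffice, even for Theorem 3.1. Take $\ell(s)=-\sum_{j\ge0}2^{-j/2}\cos(2^{j+1}\pi s)$ and $N=2^p$. Then $v=0$, while $V=-\sum_{j\ge p}2^{-j/2}\le-\sqrt{\Delta t}$.

### Test 2: Semiconcavity and the dimension

This test shows, for value functions, the growth like $\sqrt d$ that Sandberg observed for reachable sets [14, 15]. Let $d=m=2N$, let $U$ be the canonical basis of $\mathbb R^d$, and take

$$
f(x,a,s)=a,\qquad L=0,\qquad g(x)=\min\{1,|x-c|\},\qquad c=(1/d,\dots,1/d).
$$

All the assumptions hold with $K=1$, except the semiconcavity of $g$. Using each control for a time $1/d$ leads to $c$, so $v=0$. The coordinates of every leaf of the tree are multiples of $\Delta t$, while those of $c$ equal $\Delta t/2$. Hence

$$
V-v\ge\tfrac12\sqrt d\,\Delta t=\sqrt{\Delta t/2}.
$$

Thus (A2) cannot be omitted from Theorem 3.2 if the constant is to be independent of the dimension.

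## 5. Conclusion and future work

Under (A1)–(A3), the first order estimate of Saluzzi, Alla and Falcone follows from the Euler error recursion for a randomly sampled control. The second order assumptions in the state enter only through Jensen's inequality, applied to the data $f$, $L$ and $g$.

Independent sampling can produce a variance of order $\Delta t$ whichever integrator is used, so the argument as it stands stops at first order. It would be interesting to know whether correlated samples yield higher order estimates for trees built with more accurate schemes.
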